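\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^{p-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\webappendix}[2]{\section*{Web Appendix #1: #2}}

\begin{document}

\title{\bf Maximum Likelihood Threshold of the Rectified Fisher-Bingham Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many compositions are needed before the rectified and renormalized Fisher-Bingham model has a maximum likelihood estimate. With $p$ components, the model is identifiable and has $O(p^2)$ parameters. Nevertheless, for every generating parameter of norm $O(p)$, the likelihood is unbounded with high probability at all sample sizes up to $e^{cp}$. We then locate the threshold. Let $\pi_0$ be the probability of a composition without zeros. If some component is never zero, or if one and two zeros are not disproportionately more likely than none, the sample size from which the estimate exists permanently is $1/\pi_0$, up to a factor of order $p$. In a high-concentration von Mises-Fisher limit where a growing number, but a vanishing fraction, of the components have a common zero prevalence of at most one half, the transition is sharp and occurs at $p/\pi_0$. The main conditions for nonexistence can be read from the presence-absence table, and one of them arises from the curvature of the sphere. Finally, adding one uniform pseudo-observation gives an estimator that always exists and has squared Hellinger error $O(p^2\log(np)/n)$ for generating parameters of norm $O(p)$.
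\end{abstract}

\section{Introduction}

Microbiome studies record the relative abundances of many taxa, and once more than a few dozen are retained, nearly every sample contains a zero. A joint likelihood for zeros and positive abundances is attractive because it uses all of these samples as recorded. Its value therefore depends on how it behaves when zero-free samples are rare or absent.

Several models generate zeros by censoring a latent vector, in the manner of Tobin (1958); see Butler and Glasbey (2008) and Leininger et al.\ (2013). Han et al.\ (2026) carried this idea to the sphere. In their rectified and renormalized Fisher-Bingham (RRFB) model, the square root of a composition is the normalized positive part of a Fisher-Bingham direction. They prove identifiability, seek the maximum likelihood estimate (MLE) by Monte Carlo expectation-maximization (MCEM), and build a score test on the resulting fit. Their identifiability proof uses only zero-free compositions, and they caution that information may be lost when most observations contain zeros. They do not address whether the likelihood has a maximum.

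We show that it typically has none until the sample size is exponential in the number $p$ of components. Theorem~\ref{thm:conditions} gives two conditions on the zero patterns under which the likelihood is unbounded, and one condition for existence. Theorem~\ref{thm:exponential} establishes exponential failure for all generating parameters of norm $O(p)$. Under either of two conditions on the zero probabilities, Theorem~\ref{thm:threshold} identifies the threshold, up to a factor of order $p$, with the waiting time for a zero-free composition. Theorem~\ref{thm:sharp} obtains the exact constant in a high-concentration limit. Thus the observations that motivated the model do little to make its MLE exist. The difficulty lies with the estimator. Theorem~\ref{thm:pseudo} shows that, for parameters of norm $O(p)$, one pseudo-observation reduces the required sample size to order $p^2\log p$.

\section{Review of the RRFB Model}

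Throughout, $p\geq3$. For $\theta=(A,\gamma)$ with $A$ symmetric, put $q_\theta(z)=z^\top Az-\gamma^\top z$. The Fisher-Bingham distribution has density proportional to $e^{-q_\theta}$ with respect to the surface measure $\sigma$ on $\Sp$. Adding a multiple of $I_p$ to $A$ does not change it. We identify such parameters and use the norm
\[
\|\theta\|=\max_{\Sp}q_\theta-\min_{\Sp}q_\theta\leq\lambda_p-\lambda_1+2\|\gamma\|_2,
\]
where $\lambda_1\leq\cdots\leq\lambda_p$ are the eigenvalues of $A$.

Let $\cE$ be the set of directions with at least one positive coordinate. An RRFB observation is $Y=Z^+/\|Z^+\|_2$, where $Z$ is Fisher-Bingham conditioned on $\cE$. Write $M(y)=\{j:y_j>0\}$ for the positive set of $y$, and call its complement the zero pattern. The latent preimage $\cZ(y)$ consists of the points
\[
z_y(s)=\frac{y-s}{\|y-s\|_2},\qquad s\geq0\text{ supported on }M(y)^c.
\]
Its closure contains $y$ and $-e_j$ for every $j\notin M(y)$. The observed-data density of Han et al.\ (2026, Sections 3 and 3.1) is
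\begin{equation}\label{eq:density}
f_\theta(y)=\frac{\int_{\cZ(y)}e^{-q_\theta}\,d\nu_y}{\int_{\cE}e^{-q_\theta}\,d\sigma},
\end{equation}
with respect to the sum $\mu$ of the surface measures on the faces of the nonnegative orthant. If $y$ is zero-free, $\nu_y$ is the unit mass at $y$. Otherwise, substituting $(1+\|s\|_2^2)^{-1}$ for their squared block norm gives the finite measure $d\nu_y=(1+\|s\|_2^2)^{-p/2}\,ds$.

The likelihood $L_n(\theta)=\prod_{i=1}^nf_\theta(y_i)$ is positive and continuous. The MLE \emph{exists} if $L_n$ attains its supremum. We write $n_j$ for the number of observations with exactly $j$ zeros, and $\pi_j$ for the probability of such an observation.

\subsection{Related Existence Results}

Unbounded likelihoods are classical in Gaussian mixtures (Kiefer and Wolfowitz, 1956). They also occur for the multivariate normal with missing values, where the fitted distribution can collapse onto a hyperplane and a ridge prior is a standard remedy (Schafer, 1997). That collapse is the closest precedent for our constructions. A missing value can be completed arbitrarily, however, whereas a rectified coordinate must be nonpositive and the completed vector must lie on the sphere. These constraints determine which collapses are possible.

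Existence thresholds are at most linear in the dimension for Gaussian graphical models (Gross and Sullivant, 2018), and linear for logistic regression with Gaussian covariates and fixed signal strength (Cand\`es and Sur, 2020). Levine et al.\ (2023) study existence for truncated normal distributions. For censored Gaussian vectors, polynomial sample sizes suffice for estimators built from pairs of coordinates (Wu et al., 2019; Bhattacharyya et al., 2025), and for maximum likelihood constrained to bounded condition number (Jalal et al., 2023). None of these results concerns the unconstrained RRFB likelihood.

\section{Existence of the Maximum Likelihood Estimate}

\subsection{Conditions on the Observed Data}

\begin{theorem}[Nonexistence and existence]\label{thm:conditions}
Let $y_1,\ldots,y_n$ be arbitrary square-root compositions.
\begin{enumerate}
\item[(a)] Suppose that the positive set of one observation can be split into two nonempty parts so that every other observation has a zero in each part. Then $L_n$ is unbounded.
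\item[(b)] Suppose that some component is positive in every observation having at most two zeros. If $n_0=0$ and $n_1\geq1$, or if $n_0=1$ and $n_1=0$, then $L_n$ is unbounded.
\item[(c)] If the zero-free observations do not lie in a common affine hyperplane of $\R^p$, then the MLE exists.
\end{enumerate}
\end{theorem}

The idea is to concentrate the latent distribution near a hyperplane section of the sphere. An observation whose preimage crosses the hyperplane keeps a density bounded away from zero. An observation whose preimage lies in the hyperplane has a diverging density. Part (a) produces this configuration from a two-coloring of the zero patterns, as in property B of hypergraphs (Erd\H{o}s, 1963).

Part (b) uses curvature. A hyperplane can pass between the points $-e_j$ and the midpoints $-(e_j+e_l)/\sqrt2$, for all $j,l$ other than one chosen component. It then crosses every preimage with two such zeros, however many observations there are. The remaining degree of freedom makes it pass through a zero-free observation or touch a one-dimensional preimage. Web Appendix~A gives the proof.

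\subsection{Exponential Sample Sizes}

A typical latent coordinate has size $p^{-1/2}$, so parameters of norm $O(p)$ form the natural high-dimensional scale. All designs in Study~1 of Han et al.\ (2026) satisfy the next hypothesis with $\kappa=2$.

\begin{theorem}[Exponential failure]\label{thm:exponential}
Let the observations be independent draws from an RRFB distribution with $\lambda_p-\lambda_1\leq\kappa p$ and $\|\gamma\|_2\leq\kappa p$. Put $c_\kappa=e^{-60\kappa}/25$. With probability at least $1-4n\,e^{-c_\kappa p}$, all of $L_1,\ldots,L_n$ are unbounded.
\end{theorem}

No sparsity, weak dependence, or unimodality is assumed. Web Appendix~B verifies Theorem~\ref{thm:conditions}(a) by a reflection argument.

The constant $c_\kappa$ is not intended for numerical use. If zeros occur independently with probability $\rho$, the same union bound gives approximately $1-2n\{1-\rho(1-\rho)\}^{\lfloor p/2\rfloor}$, ignoring the all-zero pattern. With 200 components and $\rho=0.3$, this exceeds $0.98$ even at $n=10^8$.

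\subsection{The Maximum Likelihood Threshold}

Existence is not obviously monotone in $n$, since a new observation can create the configuration in Theorem~\ref{thm:conditions}(b). For an infinite sequence of observations, we therefore define the threshold as
\[
n^*=\min\{n\geq1:\text{the MLE exists at every sample size }n'\geq n\}.
\]

\begin{theorem}[Location of the threshold]\label{thm:threshold}
Let the observations be independent draws from any distribution that has $\pi_0>0$ and a density on the zero-free face. Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] $\Pr\{n^*\geq(1+\varepsilon)(p+1)/\pi_0\}\leq\varepsilon^{-2}(p+1)^{-1}$.
\item[(b)] Let $w=\min_k\Pr(Y_k=0\text{ and }Y\text{ has at most two zeros})$. Then
\[
\Pr(n^*\leq\varepsilon/\pi_0)\leq\varepsilon+w/\pi_0 .
\]
\item[(c)] If
\begin{equation}\label{eq:ratio}
\pi_1\leq\Lambda p\,\pi_0\qquad\text{and}\qquad\pi_2\leq\Lambda p\,\pi_1,
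\end{equation}
then, for an absolute constant $C$,
\[
\Pr\left\{n^*\leq\frac{\varepsilon}{(1+\Lambda p)\pi_0}\right\}\leq\varepsilon+\frac{C(1+\Lambda)}{\log p}.
\]
\end{enumerate}
\end{theorem}

The data need not follow the RRFB model. If some component, such as a residual ``Other'' category, is never zero, then $w=0$. The threshold then lies between the orders $1/\pi_0$ and $p/\pi_0$, whatever the dependence among components. Under either this condition or \eqref{eq:ratio} with fixed $\Lambda$,
\[
\log n^*=\log(1/\pi_0)+O_P(\log p)\qquad\text{as }p\to\infty,
\]
which determines the exponential rate exactly. Condition~\eqref{eq:ratio} holds in the following two subfamilies.

\begin{proposition}\label{prop:ratio}
An RRFB distribution satisfies \eqref{eq:ratio} in each of these cases.
\begin{enumerate}
\item[(i)] $\gamma_k\geq2(\sum_{l\neq k}A_{kl}^2)^{1/2}$ for all $k$. Here $\Lambda=1$.
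\item[(ii)] $\sum_l|A_{kl}|\leq p/20$ and $0\leq\gamma_k\leq\kappa\sqrt p$ for all $k$, and $p\geq p_0(\kappa)$. Here $\Lambda$ depends only on $\kappa$.
\end{enumerate}
\end{proposition}

Case (i) includes every diagonal $A$ with $\gamma\geq0$, at any concentration. For the uniform latent distribution, $\pi_0=1/(2^p-1)$, so $n^*$ lies between the orders $2^p/p$ and $p2^p$. Web Appendix~C proves both results.

\subsection{A Sharp Transition Under High Concentration}

Suppose now that $r$ core components carry nearly all of the abundance, while the remaining rare components fluctuate around zero. Fix a unit vector $m\geq0$ with exactly $r$ positive entries, where $2\leq r<p$. Also fix $\xi\perp m$ and a positive semidefinite $B$ with $Bm=0$, and set
\begin{equation}\label{eq:conc}
A=\eta^{-2}B,\qquad\gamma=\eta^{-2}m+\eta^{-1}\xi .
\end{equation}
As $\eta\to0$, $(Z-m)/\eta$ converges in distribution to a Gaussian vector $X$ on $m^\perp$, with density proportional to $\exp\{-x^\top(B+I_p/2)x+\xi^\top x\}$. Up to scale, every nondegenerate Gaussian distribution on $m^\perp$ arises this way. The limiting zero pattern is $\{j:m_j=0,\ X_j<0\}$. In this subsection, $\pi_0$ and $\pi_1$ refer to this limit, and $\pi_{\max}$ is the largest limiting probability of a single pattern.

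\begin{theorem}[Sharp transition]\label{thm:sharp}
For $n$ independent RRFB observations with parameters \eqref{eq:conc},
\begin{align*}
\liminf_{\eta\to0}\Pr(\text{the MLE exists})&\geq\Pr\{\mathrm{Bin}(n,\pi_0)>p\},\\
\limsup_{\eta\to0}\Pr(L_n\text{ is bounded})&\leq\Pr\{\mathrm{Bin}(n,\pi_0)>r\}+\left(\frac{\pi_{\max}}{\pi_0+\pi_1}\right)^{1/2}+n^22^{-(r-1)/2}.
\end{align*}
In particular, let $B=0$, and let $\xi$ be zero on the core and equal to a fixed $\xi_0\geq0$ elsewhere. Then $\pi_0=\Phi(\xi_0)^{p-r}$, where $\Phi$ is the standard normal distribution function. Let $\eta\to0$ first, and then let $p-r\to\infty$ with $r/p\to1$. For fixed $\varepsilon>0$, the probability that the MLE exists tends to $0$ if $n\leq(1-\varepsilon)p/\pi_0$, and to $1$ if $n\geq(1+\varepsilon)p/\pi_0$.
\end{theorem}

The upper bound in Theorem~\ref{thm:threshold}(a) is therefore attained, including its constant. Web Appendix~D gives the proof.

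\section{Estimation with One Pseudo-Observation}

Let $U$ be the uniform distribution on $\cE$, and let $g_\theta=e^{-q_\theta}/\E_Ue^{-q_\theta}$ be the latent density relative to $U$. We add one latent observation, spread uniformly over $\cE$, and maximize
\begin{equation}\label{eq:penalized}
\log L_n(\theta)+\E_U\log g_\theta .
\end{equation}
The added term is the logarithm of a conjugate prior (Diaconis and Ylvisaker, 1979). Write $h^2(\theta,\theta_0)=1-\int(f_\theta f_{\theta_0})^{1/2}d\mu$ for the squared Hellinger distance.

\begin{theorem}[Polynomial sample size]\label{thm:pseudo}
The criterion \eqref{eq:penalized} attains its maximum for every dataset. Suppose that the observations are independent draws from $f_{\theta_0}$, and let $0<\delta<1$. With probability at least $1-\delta$, every global maximizer $\widehat\theta$ satisfies
\[
h^2(\widehat\theta,\theta_0)\leq C\,\frac{p^2\log(np)+\|\theta_0\|+\log(1/\delta)}{n},
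\]
where $C$ is an absolute constant.
\end{theorem}

In the setting of Theorem~\ref{thm:exponential}, $\|\theta_0\|\leq3\kappa p$. This estimator is then consistent once $n/(p^2\log p)\to\infty$, exponentially earlier than the MLE exists. Web Appendix~E combines a lower bound for the penalty with the standard likelihood-ratio argument of Barron and Cover (1991) and Wong and Shen (1995).

The MCEM algorithm of Han et al.\ (2026) needs only one change. Its averaged posterior moments $\overline S_1$ and $\overline S_2$ are replaced by $(n\overline S_1+\E_Uz)/(n+1)$ and $(n\overline S_2+\E_Uzz^\top)/(n+1)$. Subtracting the negative orthant from the sphere gives, for $j\neq k$,
\[
\E_Uz_j=\frac{\Gamma(p/2)}{(2^p-1)\sqrt\pi\,\Gamma((p+1)/2)},\qquad
\E_Uz_j^2=\frac1p,\qquad
\E_Uz_jz_k=-\frac{2}{\pi p(2^p-1)}.
\]

\section{Application to the Published Designs}

Nonexistence is relevant at dimensions already in use. One simulation design of Han et al.\ (2026) has $p=20$, $n=500$, and $32.4\%$ zeros. As an approximation to that design, suppose that zeros occur independently at this rate. Let $E_k$ be the event that $n_0=0$, $n_1\geq1$, and component $k$ satisfies the hypothesis of Theorem~\ref{thm:conditions}(b). Direct calculation gives $\Pr(E_k)\approx0.262$ and $\Pr(E_k\cap E_l)\approx0.103$. By the second moment inequality, the likelihood is unbounded with probability above $0.6$ under this approximation.

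This does not conflict with the good recovery that they report. By inequality~\eqref{eq:uniform} below, a parameter far from the truth in Hellinger distance can have a higher likelihood than the truth only if its norm is exponentially large in $n/p^2$. An iterative fit may therefore look stable although no maximizer exists.

Their avocado analysis has $p=11$ and $n=133$. Twelve affinely independent zero-free samples would guarantee existence, and the published prevalences suggest about 27 zero-free samples under independence. Our results thus raise no concern about that fit. They do show that retaining more taxa could quickly remove the guarantee.

\section{Discussion}

We have shown that, under the conditions of Theorem~\ref{thm:threshold}, the RRFB maximum likelihood threshold is governed by the frequency of zero-free compositions. Before fitting, one can check Theorem~\ref{thm:conditions}(c) by a rank calculation. When the check fails, criterion~\eqref{eq:penalized} provides a well-defined alternative without pooling taxa.

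Theorem~\ref{thm:conditions}(a) also holds for the multivariate Tobit model with unknown covariance. The same proof applies, using centered Gaussians with precision $I_p+taa^\top$. The construction in part (b) relies on curved preimages, which ordinary Tobit censoring does not have.

Several questions remain open. First, outside the limit of Theorem~\ref{thm:sharp}, we do not claim failure at every sample size between $e^{c_\kappa p}$ and $n^*$. Second, Theorem~\ref{thm:pseudo} concerns global maximizers and the fitted distribution. It does not show that MCEM finds such a maximizer, and it does not bound the error in $(A,\gamma)$. Third, the chi-squared limit of the score test for fixed $p$ is unaffected by our results, but calibration with growing $p$ will require a regularized or local fit.

\clearpage
\section*{Supplementary Materials}

\webappendix{A}{Degenerate Limits and Existence}

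Let $\ell(z)=a^\top z-b$ with $a\neq0$. We say that $\ell$ \emph{crosses} $y$ if it takes both signs on the closure of $\cZ(y)$. We say that $\ell$ \emph{captures} $y$ if it vanishes identically on $\cZ(y)$, or if $y$ has exactly one zero and $\ell(z_y(s))$ has a double root at some $s>0$.

\begin{lemma}\label{lem:blowup}
If $\ell$ captures at least one observation and crosses all those it does not capture, then $L_n$ is unbounded.
\end{lemma}

\begin{proof}
Take $A=taa^\top$ and $\gamma=2tba$, so that $e^{-q_\theta}$ is proportional to $e^{-t\ell^2}$. Since $p\geq3$, a nonzero linear functional of a uniform direction has a bounded density. Hence $\int_\cE e^{-t\ell^2}d\sigma\leq Ct^{-1/2}$, and \eqref{eq:density} gives
\[
f_\theta(y)\geq c\,t^{1/2}\,\nu_y\{|\ell|\leq t^{-1/2}\}.
\]
Here constants may depend on $\ell$ and $y$, and $t$ is large. If $y$ is captured, the last factor is at least $ct^{-1/4}$, so $f_\theta(y)\to\infty$.

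If $y$ is crossed, the open orthant of values of $s$ contains two closed balls of equal radius on which $\ell\circ z_y$ has opposite signs. On their convex hull, $\ell\circ z_y$ is Lipschitz and the density of $\nu_y$ is bounded below. Each of the parallel segments joining corresponding points of the balls contains an interval of length at least $ct^{-1/2}$ on which $|\ell|\leq t^{-1/2}$. By Fubini's theorem, $\nu_y\{|\ell|\leq t^{-1/2}\}\geq ct^{-1/2}$. Thus $f_\theta(y)$ stays bounded away from zero, and $L_n\to\infty$.
\end{proof}

Let $\mathcal Q$ be the space of restrictions to $\Sp$ of polynomials of degree at most two. It has dimension $D=p(p+3)/2$, and the parameter space is $\mathcal Q$ modulo constants. Put $\bar q=q_\theta-\inf_\cE q_\theta$ and $R=\max_{\Sp}|\bar q|$, so that $R\leq\|\theta\|\leq2R$.

\begin{lemma}\label{lem:normalizer}
We have $\E_Ue^{-\bar q}\geq(2e)^{-1}(9+8R)^{-p}$. Consequently, $f_\theta(y)\leq C_p(9+8R)^p$ for every $y$, and this bound can be multiplied by $e^{-\bar q(y)}$ when $y$ is zero-free.
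\end{lemma}

\begin{proof}
On each great circle, $\bar q$ is a trigonometric polynomial of degree at most two. Bernstein's inequality bounds its derivative by $2R$, so $\bar q$ is $4R$-Lipschitz in Euclidean distance. Choose $z_0$ in the closure of $\cE$ with $\bar q(z_0)=0$. Then $\bar q\leq1$ on the cap of Euclidean radius $\varrho=1/(4+4R)$ around $z_0$.

The sphere can be covered by $(1+2/\varrho)^p=(9+8R)^p$ such caps, which bounds the measure of each from below. Some coordinate $z_{0j}$ is nonnegative, and reflection in that coordinate shows that at least half of the cap lies in $\{z_j>0\}\subset\cE$. This proves the first claim. The others follow from \eqref{eq:density}, because $\bar q\geq0$ on $\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conditions}]
(a) Let $M(y_1)=M_+\cup M_-$ be the given split. Choose $a$ positive on $M_+$, negative on $M_-$, and zero elsewhere, scaled on the two parts so that $a^\top y_1=0$. Then $\ell(z)=a^\top z$ vanishes on $\cZ(y_1)$. Every other observation has zeros $j\in M_+$ and $l\in M_-$, and $\ell(-e_j)<0<\ell(-e_l)$. Lemma~\ref{lem:blowup} applies.

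(b) Let $k$ be the given component. For a scalar $u$ to be chosen, set
\[
a=ue_k-\tfrac34\sum_{j\neq k}e_j,\qquad\ell(z)=a^\top z-1 .
\]
By hypothesis, an observation with at least two zeros has two zeros $j,l\neq k$. It is crossed for every $u$, since
\[
\ell(-e_j)=-\tfrac14<0,\qquad\ell\left(-\frac{e_j+e_l}{\sqrt2}\right)=\frac{3\sqrt2}{4}-1>0 .
\]
If $y$ has at most one zero, then $y_k>0$. Hence $a^\top y$ increases continuously from a nonpositive value to infinity as $u$ runs over $[0,\infty)$. When $n_0=1$ and $n_1=0$, choose $u$ so that $a^\top y=1$ at the zero-free observation, which is then captured.

When $n_0=0$ and $n_1\geq1$, choose $u$ so that the minimum of $a^\top y$ over observations with one zero equals $\sqrt7/4$. If $y$ has its single zero at $j$, its preimage is an arc on which
\begin{equation}\label{eq:arc}
a^\top(y\cos\phi-e_j\sin\phi)=(a^\top y)\cos\phi+\tfrac34\sin\phi,\qquad0\leq\phi<\pi/2 .
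\end{equation}
The maximum is $\{(a^\top y)^2+9/16\}^{1/2}$, attained in the interior of the arc. If $a^\top y=\sqrt7/4$, this maximum is one, so $\ell$ has a double root and $y$ is captured. Otherwise it exceeds one, and $y$ is crossed because $\ell(-e_j)<0$. Lemma~\ref{lem:blowup} applies in both cases.

(c) It suffices to show that $L_n(\theta)\to0$ as $\|\theta\|\to\infty$. Every divergent sequence has a subsequence along which $\bar q/R$ converges to some $Q\in\mathcal Q$, with $\max_{\Sp}|Q|=1$ and $Q\geq0$ on $\cE$. If $Q$ is positive at some zero-free observation, then Lemma~\ref{lem:normalizer} gives $L_n\to0$ along the subsequence.

Suppose instead that $Q$ vanishes at every zero-free observation $y_i$, and represent $Q$ by a quadratic polynomial on $\R^p$. Each such $y_i$ is a local minimum on the sphere, so $\nabla Q(y_i)=2\alpha_iy_i$ for some $\alpha_i$. Since $Q$ is quadratic,
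\[
0=Q(y_j)-Q(y_i)=\tfrac12\{\nabla Q(y_i)+\nabla Q(y_j)\}^\top(y_j-y_i)=(\alpha_j-\alpha_i)(1-y_i^\top y_j).
\]
The multipliers therefore have a common value $\alpha$. The gradient of $Q(z)-\alpha\|z\|_2^2$ is an affine map that vanishes on an affinely spanning set, so it is identically zero. Thus $Q$ is constant, and hence zero, on the sphere. This contradicts $\max|Q|=1$.
\end{proof}

\webappendix{B}{Reflection Bound for Zero Patterns}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
We use an energy-entropy comparison of Peierls type. Normalize $A$ so that $0\preceq A\preceq\kappa pI_p$. Let $Z,Z'$ be independent Fisher-Bingham directions, not yet conditioned on $\cE$. Fix a set $H$ of at least $p/3$ components. For $J\subseteq H$, define the disjoint events
\[
\mathcal B_J=\bigl\{\{j\in H:Z_j>0>Z'_j\}=J\bigr\}.
\]
We first bound $\Pr(\mathcal B_\emptyset)$.

Consider the map that replaces $(z_j,z'_j)$ by $(|z_j|,-|z'_j|)$ for each $j\in J$. Outside a null set, it sends $\mathcal B_\emptyset$ into $\mathcal B_J$, is an isometry on each product of orthants, and is at most $3^{|J|}$-to-one. Let $\Delta_J$ be the resulting change in $q_\theta(z)+q_\theta(z')$. Changing variables and summing over $J$ gives
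\begin{equation}\label{eq:peierls}
1=\sum_J\Pr(\mathcal B_J)\geq\E\Bigl[\mathbf 1_{\mathcal B_\emptyset}\sum_J3^{-|J|}e^{-\Delta_J}\Bigr].
\end{equation}

Fix $(z,z')$, and let $J$ contain each element of $H$ independently with probability $\delta$. The map sends $z$ to $z-2v$, where $v$ is the restriction of $z$ to its negative coordinates in $J$. Thus $\|\E_Jv\|_2\leq\delta$ and $\E_J\|v\|_2^2\leq\delta$, which gives
\[
\E_J\{q_\theta(z-2v)-q_\theta(z)\}=\E_J(-4v^\top Az+4v^\top Av+2\gamma^\top v)\leq10\kappa p\delta .
\]
The same bound holds for $z'$, so $\E_J\Delta_J\leq60\kappa\delta|H|$. The entropy of $J$ is at least $\delta|H|\log(1/\delta)$. By Jensen's inequality,
\[
\log\sum_J3^{-|J|}e^{-\Delta_J}\geq\delta|H|\left(\log\frac1{3\delta}-60\kappa\right).
\]
For $\delta=e^{-1-60\kappa}/3$, the right side equals $\delta|H|\geq c_\kappa p$. Hence \eqref{eq:peierls} yields $\Pr(\mathcal B_\emptyset)\leq\epsilon$, where $\epsilon=e^{-c_\kappa p}$.

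We may assume $\epsilon\leq1/4$, since the theorem is otherwise trivial. The event $\{Z\notin\cE\}$ is contained in $\mathcal B_\emptyset$. After conditioning both directions on $\cE$, the probability of $\mathcal B_\emptyset$ is therefore at most $\epsilon/(1-\epsilon)^2\leq2\epsilon$.

Now split the components into sets $H_1,H_2$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Apply the bound to both sets and to the pairs $(Z_1,Z_i)$, $2\leq i\leq n+1$, drawing one extra observation. With probability at least $1-4n\epsilon$, each such $y_i$ has a zero in $H_1\cap M(y_1)$ and a zero in $H_2\cap M(y_1)$. In particular, both sets are nonempty, and Theorem~\ref{thm:conditions}(a) applies at every sample size up to $n$.
\end{proof}

\webappendix{C}{Location of the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) The first $p+1$ zero-free observations are almost surely affinely independent. By Theorem~\ref{thm:conditions}(c), $n^*$ is at most the arrival time of the last of them. That time has mean $(p+1)/\pi_0$ and variance at most $(p+1)/\pi_0^2$. Apply Chebyshev's inequality.

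(b) Let $k$ attain $w$, and let $\tau_0$ be the index of the first zero-free observation. Except with probability $w/(w+\pi_0)$, component $k$ is positive in every earlier observation having at most two zeros. If some earlier observation has exactly one zero, Theorem~\ref{thm:conditions}(b) applies at sample size $\tau_0-1$. Otherwise it applies at $\tau_0$. In both cases $n^*\geq\tau_0$, and $\Pr(\tau_0\leq\varepsilon/\pi_0)\leq\varepsilon$.

(c) By enlarging $C$, we may assume $p\geq6$. Let $\tau$ be the index of the first observation with at most one zero. Suppose that at least two components are positive in all earlier observations having exactly two zeros. One of them is also positive in $y_\tau$, so Theorem~\ref{thm:conditions}(b) gives $n^*>\tau$. This supposition is automatic if $\pi_2=0$, so assume $\pi_2>0$.

The number of two-zero observations before $\tau$ has mean $\pi_2/(\pi_0+\pi_1)\leq\Lambda p$. It exceeds $N=\lfloor p\log p/12\rfloor$ with probability at most $12\Lambda/\log p$. The zero patterns of the first $N$ two-zero observations in the infinite sequence are independent and identically distributed pairs. Let $u_k$ be the probability that such a pair contains $k$, and let $W$ count the components contained in none of the $N$ pairs. Since $\sum_ku_k=2$, convexity gives
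\[
\E W=\sum_k(1-u_k)^N\geq p(1-2/p)^N\geq pe^{-3N/p}\geq p^{3/4}.
\]
Changing one pair changes $W$ by at most two, so $\operatorname{Var}W\leq2N$ by the Efron-Stein inequality. Hence $\Pr(W\leq1)\leq2N/(p^{3/4}-1)^2=O(p^{-1/2}\log p)$.

We conclude that $n^*>\tau$ except with probability $C(1+\Lambda)/\log p$. Finally, $\Pr(\tau\leq x)\leq x(\pi_0+\pi_1)\leq x(1+\Lambda p)\pi_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Let $\pi(I)$ be the probability of the zero pattern $I$, and let $\E_I$ denote expectation given that pattern. Condition~\eqref{eq:ratio} follows by summation once $\pi(I\cup\{k\})\leq\Lambda\pi(I)$ for all $|I|\leq1$ and $k\notin I$. Reflection in coordinate $k$ gives
\begin{equation}\label{eq:flip}
\frac{\pi(I\cup\{k\})}{\pi(I)}=\E_I\exp\Bigl\{-2Z_k\Bigl(\gamma_k-2\sum_{l\neq k}A_{kl}Z_l\Bigr)\Bigr\},
\end{equation}
where $Z_k>0$. In case (i), the exponent is nonpositive by the Cauchy-Schwarz inequality.

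In case (ii), put $x=\sqrt p\,Z$, $K=2A/p$, and $\beta=\gamma/\sqrt p$. The absolute row sums of $K$ are at most $1/10$, and $0\leq\beta_j\leq\kappa$. The exponent in \eqref{eq:flip} is at most $\sum_{l\neq k}|K_{kl}|(x_k^2+x_l^2)$, whose coefficients sum to at most $1/5$. By convexity, \eqref{eq:flip} is at most $\max_j\E_Ie^{x_j^2/5}$. It therefore suffices to bound
\[
S=\max_j\E_I\psi(x_j),\qquad\psi(u)=u^2e^{u^2/5}.
\]

Let $j$ attain this maximum, and put $\varphi(u)=ue^{u^2/5}$. The vector field $\varphi(x_j)(e_j-x_jx/p)$ is tangent to the sphere of radius $\sqrt p$ and to every coordinate hyperplane. Integration by parts on the orthant thus has no boundary term, and gives
\[
\E_I\Bigl[\psi(x_j)\,\frac{p-1+\beta^\top x-x^\top Kx}{p}\Bigr]
=\E_I\Bigl[\varphi'(x_j)\Bigl(1-\frac{x_j^2}{p}\Bigr)+\varphi(x_j)(\beta-Kx)_j\Bigr].
\]
At most one coordinate is negative, so $\beta^\top x\geq-\kappa\sqrt p$. Also $x^\top Kx\leq p/10$. The left side is therefore at least $0.8S$ for $p\geq p_0(\kappa)$. On the right, use $\varphi'(u)=e^{u^2/5}+0.4\psi(u)$ and $|\varphi(x_j)x_l|\leq\psi(x_j)+\psi(x_l)$. This yields
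\[
0.8S\leq0.6S+\E_I\{(1+\kappa|x_j|)e^{x_j^2/5}\}\leq0.7S+C_\kappa .
\]
Since $S$ is finite, $S\leq10C_\kappa$.
\end{proof}

\webappendix{D}{The High-Concentration Limit}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $z=(1-\eta^2\|x\|_2^2)^{1/2}m+\eta x$ with $x\in m^\perp$. The convergence of $(Z-m)/\eta$ to $X$ follows by dominated convergence on $\{m^\top z\geq1/2\}$, since the complement has exponentially small mass. By the Skorokhod representation, we may assume that $Z_i=m+\eta X_i+o(\eta)$ almost surely, with $X_1,\ldots,X_n$ independent copies of $X$.

Let $\mathcal R=\{j:m_j=0\}$. For small $\eta$, the zero patterns equal their limits, and
\[
y_i=m+\eta\widetilde X_i+o(\eta),
\]
where $\widetilde X_i\in m^\perp$ is $X_i$ with its negative coordinates in $\mathcal R$ set to zero. The first inequality of the theorem now follows from Theorem~\ref{thm:conditions}(c).

For the second, let $\mathcal W$ be the $(r-1)$-dimensional space of vectors supported on the core and orthogonal to $m$. The core parts $V_i$ of the $X_i$ are independent nondegenerate Gaussian vectors in $\mathcal W$. We consider three cases.

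\emph{Case $1\leq n_0\leq r$.} Take $a=(1+\eta\alpha)m+v-\frac34\mathbf 1_{\mathcal R}$, with $\alpha\in\R$ and $v\in\mathcal W$. As affine functions of $(\alpha,v)$,
\[
\frac{a^\top y_i-1}{\eta}\longrightarrow\alpha+v^\top V_i-\tfrac34\mathbf 1_{\mathcal R}^\top\widetilde X_i .
\]
Almost surely, any $r$ or fewer of the vectors $(1,V_i)$ are linearly independent. For small $\eta$, we can therefore solve $a^\top y_i=1$ at all zero-free observations, with $(\alpha,v)$ bounded as $\eta\to0$. Then $\ell(z)=a^\top z-1$ captures those observations, and $a^\top y_i\to1$ for every $i$.

If $y_i$ has a zero at $j$, then $\ell(-e_j)=-1/4$, while the maximum in \eqref{eq:arc} tends to $5/4$. Every observation with a zero is thus crossed, and Lemma~\ref{lem:blowup} applies.

\emph{Case $n_0=0$, $n_1\geq1$.} Theorem~\ref{thm:conditions}(b) applies with any core component.

\emph{Case $n_0=n_1=0$.} Let $i^*$ be the first observation with the fewest zeros. Suppose that its pattern is not repeated, and that some nonzero $v\in\mathcal W$ satisfies $v^\top(V_i-V_{i^*})>0$ for all $i\neq i^*$. Put
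\[
u=v+\epsilon\mathbf 1_{\mathcal R\cap M(y_{i^*})},\qquad
a=u-\frac{u^\top y_{i^*}}{m^\top y_{i^*}}\,m .
\]
Then $\ell(z)=a^\top z$ vanishes on $\cZ(y_{i^*})$. For $i\neq i^*$, we have $\ell(y_i)/\eta\to u^\top(\widetilde X_i-\widetilde X_{i^*})$, which is positive for small fixed $\epsilon>0$. Such an observation has a different pattern and at least as many zeros as $y_{i^*}$. It therefore has a zero $j\in\mathcal R\cap M(y_{i^*})$, where $\ell(-e_j)=-\epsilon$. Lemma~\ref{lem:blowup} applies again.

It remains to bound the two exceptions in the last case. If observation $i$ repeats the pattern of $i^*$, then it matches a pattern determined by the other $n-1$ observations. Hence a repetition has probability at most $n\pi_{\max}$. The case itself has probability $(1-\pi_0-\pi_1)^n\leq\{n(\pi_0+\pi_1)\}^{-1}$. The probability of both events is at most the geometric mean of these bounds, which is $\{\pi_{\max}/(\pi_0+\pi_1)\}^{1/2}$.

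For the existence of $v$, transform the $V_i$ affinely to standard Gaussian vectors $G_i$. It suffices that $G_i^\top G_j<\|G_i\|_2^2$ for all $i\neq j$. Each of these inequalities fails with probability at most $\E e^{-\|G_i\|_2^2/2}=2^{-(r-1)/2}$. Outside these exceptions and the event $\{n_0>r\}$, the likelihood is unbounded for all small $\eta$. This proves the second inequality.

In the special case, the limiting zero indicators are independent with probability $\rho=\Phi(-\xi_0)\leq1/2$. Thus $\pi_{\max}=\pi_0$ and $\pi_1/\pi_0=(p-r)\rho/(1-\rho)\to\infty$. For $n\leq p/\pi_0\leq p2^{p-r}$, the term $n^22^{-(r-1)/2}$ also tends to zero. Chebyshev's inequality for the binomial distribution completes the proof.
\end{proof}

\webappendix{E}{Error of the Regularized Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
Here $C$ denotes absolute constants. Put $\mathcal P(\theta)=-\E_U\log g_\theta$. Since $|\log g_\theta|\leq\|\theta\|$, we have $\mathcal P(\theta)\leq\|\theta\|$.

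\emph{Lower bound for the penalty.} Use $\bar q$, $R$, and $D$ from Web Appendix~A, and let $\bar\sigma$ be the normalized surface measure. The space $\mathcal Q$ is rotation invariant, so the squares of an $L^2(\bar\sigma)$-orthonormal basis sum to $D$ everywhere. Hence
\[
R^2\leq D\int\bar q^{\,2}\,d\bar\sigma\leq DR\int|\bar q|\,d\bar\sigma\leq DR\,(\E_U\bar q+2^{-p}R).
\]
For $p\geq4$, we have $D2^{-p}\leq7/8$, and therefore $\E_U\bar q\geq R/(8D)$. For $p=3$, the same conclusion holds with another constant, because $\E_U|\cdot|$ is a norm on $\mathcal Q$. Since $\mathcal P(\theta)=\E_U\bar q+\log\E_Ue^{-\bar q}$, Lemma~\ref{lem:normalizer} gives
\begin{equation}\label{eq:coercive}
\mathcal P(\theta)\geq\frac{\|\theta\|}{Cp^2}-p\log(9+8\|\theta\|)-2 .
\end{equation}
By the same lemma, $\log L_n$ grows at most logarithmically in $\|\theta\|$. The criterion therefore tends to $-\infty$ as $\|\theta\|\to\infty$, and it attains its maximum.

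\emph{Uniform likelihood bound.} List a maximal $1/n$-separated set of parameters as $\theta_1,\theta_2,\ldots$, in order of nondecreasing norm. A volume comparison gives $j\leq(1+2n\|\theta_j\|)^D$. The square root of $L_n(\theta_j)/L_n(\theta_0)$ has expectation $\{1-h^2(\theta_j,\theta_0)\}^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\log\frac{L_n(\theta_j)}{L_n(\theta_0)}\leq2n\log\{1-h^2(\theta_j,\theta_0)\}+2\log\frac{2j^2}{\delta}\qquad\text{for all }j\geq1 .
\]
Every $\theta$ lies within $1/n$ of some $\theta_j$, and then $e^{-1/n}\leq f_\theta/f_{\theta_j}\leq e^{1/n}$ by \eqref{eq:density}. On the same event, simultaneously for all $\theta$,
\begin{equation}\label{eq:uniform}
\log\frac{L_n(\theta)}{L_n(\theta_0)}\leq-2nh^2(\theta,\theta_0)+4D\log(3+2n\|\theta\|)+2\log\frac{2e}{\delta}.
\end{equation}

\emph{Conclusion.} At a maximizer $\widehat\theta$, the left side of \eqref{eq:uniform} is at least $\mathcal P(\widehat\theta)-\|\theta_0\|$. Therefore
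\[
2nh^2(\widehat\theta,\theta_0)\leq\|\theta_0\|+4D\log(3n)+2\log\frac{2e}{\delta}+\sup_\theta\{4D\log(1+\|\theta\|)-\mathcal P(\theta)\}.
\]
By \eqref{eq:coercive} and $D\leq p^2$, the supremum is at most $Cp^2\log p$.
\end{proof}

\section*{References}
{\small

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.

Bhattacharyya, A., Daskalakis, C., Gouleakis, T., and Wang, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

Butler, A. and Glasbey, C. (2008). A latent Gaussian model for compositional data with zeros. \emph{Journal of the Royal Statistical Society, Series C} 57, 505--520.

Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics} 48, 27--42.

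Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Annals of Statistics} 7, 269--281.

Erd\H{o}s, P. (1963). On a combinatorial problem. \emph{Nordisk Matematisk Tidskrift} 11, 5--10.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 386--407.

Han, E., Perez-Tamayo, M., Holscher, H. D., and Zhu, R. (2026). Rectified Fisher-Bingham model for compositional data with zeros. arXiv:2604.25030.

Jalal, A., Kang, J., Uppal, A., Ramchandran, K., and Price, E. (2023). Learning a 1-layer conditional generative model in total variation. \emph{Advances in Neural Information Processing Systems} 36.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics} 27, 887--906.

Leininger, T. J., Gelfand, A. E., Allen, J. M., and Silander, J. A. (2013). Spatial regression modeling for compositional data with many zeros. \emph{Journal of Agricultural, Biological, and Environmental Statistics} 18, 314--334.

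Levine, M., Richards, D., and Su, J. (2023). Non-steepness and maximum likelihood estimation properties of the truncated multivariate normal distributions. arXiv:2303.10287.

Schafer, J. L. (1997). \emph{Analysis of Incomplete Multivariate Data}. Chapman and Hall.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. \emph{Econometrica} 26, 24--36.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics} 23, 339--362.

Wu, S., Dimakis, A. G., and Sanghavi, S. (2019). Learning distributions generated by one-layer ReLU networks. \emph{Advances in Neural Information Processing Systems} 32.

}

\end{document}
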